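# Approximate Bregman proximal gradient algorithm with the entropy kernel: boundary convergence for tubular regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bregman proximal gradient algorithm with variable metric Armijo line search (ABPG-VMA) has been analyzed under the assumption that its accumulation points are interior. For the entropy kernel, this excludes every solution with a zero entry. We remove the assumption for a class of convex regularizers that we call tubular. The class contains piecewise affine functions, group norms, isotropic total variation, and total generalized variation. We assume that the initial level set is compact, the smooth term has a locally Lipschitz gradient near it, the line search is capped at $t_{\max}<2$, and the proximal parameter is below an explicit bound. For convex problems, the iterates then converge to a minimizer and the objective gap is $o(1/k)$. For definable nonconvex problems, they converge to a stationary point. Neither nondegeneracy nor strict complementarity is required. We also prove two converse results. For every $t_{\max}\ge2$, the algorithm can converge to a nonoptimal point of a strongly convex problem in three variables. For $t_{\max}=1$, a semialgebraic norm composed with arbitrary affine maps guarantees convergence to a minimizer if and only if its dual ball is tubular. The nuclear norm fails this test.

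## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^n_+}\ \Psi(x):=f(x)+g(x),\tag{1}
$$
where $f$ is smooth and $g:\mathbb R^n\to\mathbb R$ is convex. A central example is Poisson image reconstruction with a total variation (TV) penalty. Its solutions commonly have many zero entries.

The Bregman proximal gradient algorithm (BPG) [3, 4] with the entropy kernel is well suited to (1), but its subproblem is hard when $g$ is not separable. Takahashi and Takeda [2] replaced the Bregman distance by its quadratic approximation. Fujiki, Takahashi, and Takeda [1] added a relaxed Armijo rule that permits extrapolation. They proved convergence of the resulting method, ABPG-VMA, for nonsmooth $g$, provided that all accumulation points lie in the interior of the domain of the kernel.

With the entropy kernel, this method is a proximal gradient method scaled by $\operatorname{diag}(x^k)$. That scaling is standard in imaging, and its degeneration at zero is a recurring obstacle. The convergence theorem for the damped EM-TV method of Sawatzky et al. [5] assumes that the iterates stay away from zero. Bonettini et al. [6] require uniformly bounded metrics, so the scaling has to be clipped.

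Results that allow boundary limits cover other situations. They treat smooth objectives on the orthant [7] or under linear equality constraints [8, 9], vanishing step-sizes [10], or exact Bregman steps [3, 11, 12]. To our knowledge, none covers the unclipped method with TV and nonvanishing steps.

The difficulty is that the approximation error persists at the boundary. An exact entropic step multiplies $x_j$ by $\exp(-\lambda s_j)$, where $s$ is a subgradient, so boundedness of the iterates makes the averaged subgradients asymptotically nonnegative. An approximate step uses the factor $1-\lambda s_j$. Since $(1-a)(1+a)<1$, an oscillating subgradient can drive $x_j$ to zero even when its average is negative. The line search need not notice this, because very small coordinates hardly affect $\Psi$.

We determine when this happens.

- **Convergence.** Suppose that $g$ is tubular (Definition 1), that the compactness and smoothness conditions of Assumption 1 hold, and that $t_{\max}(1+\lambda G)<2$, where $G$ bounds the subgradient entries from above. For convex or definable problems, both the iterates and the subgradients converge, and the limits satisfy the optimality conditions (Theorems 10 and 11).
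- **The cap 2 is sharp.** For every $t_{\max}\ge2$ and every small $\lambda$, there is a strongly convex problem with $g(x)=|x_1-x_2|$ on which the algorithm fails from an open set of initial points (Theorem 13).
- **Tubularity is necessary for semialgebraic norms.** If the dual ball of such a norm $h$ is not tubular, then the algorithm can fail for $g(x)=h(Mx-b)$, even with $t_{\max}=1$ and arbitrarily small $\lambda$ (Theorem 14).

The proof rests on the observation that the ratios $y^k/x^k$, where $y^k$ solves the subproblem, follow a perturbed form of Lawson's reweighting iteration for Chebyshev approximation [13, 14]. The classical analysis of that iteration uses the Haar condition, which is unavailable here. We instead use $n$ Lyapunov functions, one for each rank in the ordering of the coordinates of $x^k$.

Section 2 collects preliminaries, and Section 3 states the algorithm. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 concludes.

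**Notation.** Put $C=\mathbb R^n_{++}$ and $\mathbf 1=(1,\dots,1)$. Products, quotients, powers, absolute values, and inequalities of vectors are componentwise. The restriction of $u$ to an index set $N$ is $u_N$. The letter $K$ denotes positive constants that do not depend on $k$.

## 2 Preliminaries

### 2.1 Stationary Points

The set of multipliers at $x\in\mathbb R^n_+$ is
$$
\Lambda(x)=\{s\in\nabla f(x)+\partial g(x)\mid s\ge0,\ \langle s,x\rangle=0\}.
$$
We call $x$ *stationary* if $\Lambda(x)\ne\emptyset$. If $f$ is convex on $\mathbb R^n_+$, every stationary point minimizes (1).

### 2.2 Tubular Sets and Functions

**Definition 1.** A closed convex set $B$ is *tubular* if, for all $p,q\in B$,
$$
p'+\tfrac12(q-p)\in B\quad\text{for every }p'\in B\text{ sufficiently close to }p.
$$
A function $g$ is *tubular* if there is a nonempty compact tubular set $B\subset\mathbb R^{n+1}$ such that
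$$
g(x)=\max_{(p,p_0)\in B}\ \langle p,x\rangle+p_0.\tag{2}
$$

The condition on $B$ is a variant of Brown's property (P) [15]. We borrow the name from a related condition used for the Pólya algorithm [16]. Recall that $\partial g(x)$ consists of the vectors $p$ that occur in maximizers of (2).

**Lemma 2.**

1. Polyhedra and unit balls of strictly convex norms are tubular. So are finite products and intersections of tubular sets, and linear images of compact tubular sets.
2. Real-valued convex piecewise affine functions and all $\ell_p$ norms are tubular. Tubular functions are closed under sums, positive multiples, composition with affine maps, and partial minimization with finite values.

*Proof.* (1) The required inclusion holds whenever $(p+q)/2$ is interior. For a strictly convex ball, this leaves only the trivial case $p=q$. For a half-space $\{\langle a,\cdot\rangle\le b\}$, it leaves only cases with $\langle a,q-p\rangle\le0$, which are also trivial. Products and intersections are immediate.

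Let $B$ be compact and tubular, let $T$ be linear, and take $q,p^k\in B$ with $Tp^k\to\bar p$. Every subsequence has a further subsequence with $p^k\to p\in B$. Along it, $p^k+\frac12(q-p)\in B$ eventually. Hence $Tp^k+\frac12(Tq-\bar p)\in TB$ for all large $k$.

(2) For the listed functions, $B$ is a polytope or a linear image of a strictly convex ball. The first three operations correspond to linear images of products. By the minimax theorem, minimizing over some variables corresponds to intersecting $B$ with the subspace on which their dual coordinates vanish. ∎

**Example 3.** Every function $\sum_i\|M_ix-b_i\|_2$ is tubular. This includes isotropic TV and overlapping group norms. Discrete total generalized variation [17] is a partial minimum of such a sum, so it is tubular too.

The dual ball of the nuclear norm on $\mathbb R^{2\times2}$ is not tubular. Take $p=e_1e_1^\top$, $q=I$, and $p'=vv^\top$ with $\|v\|=1$ and $v_2\ne0$. Then $p'+\frac12(q-p)$ has spectral norm at least $1+v_2^2/2$.

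### 2.3 Kurdyka–Łojasiewicz Property

"Definable" refers to a fixed o-minimal structure. For example, a real-analytic function and a semialgebraic function are locally definable in a common structure. We write $\partial F$ for the limiting subdifferential.

**Lemma 4** ([18], [19, Lemma 6]). Let $F$ be continuous and locally definable near a compact set $\Gamma$, on which it equals $F_*$. There are $\epsilon>0$ and a continuous concave $\varphi:[0,\epsilon)\to\mathbb R_+$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\epsilon)$, such that
$$
\varphi'(F(z)-F_*)\operatorname{dist}(0,\partial F(z))\ge1
$$
whenever $\operatorname{dist}(z,\Gamma)<\epsilon$ and $F_*<F(z)<F_*+\epsilon$.

## 3 Algorithm: ABPG-VMA with the Entropy Kernel

Fix $\sigma\ge0$ and define
$$
\phi(x)=\sum_jx_j\log x_j+\frac\sigma2\|x\|^2,\qquad 
\|d\|_x^2=\langle\nabla^2\phi(x)d,d\rangle=\sum_j\Big(\frac1{x_j}+\sigma\Big)d_j^2 .
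$$
The kernel used in [1] for nonnegative inverse problems has $\sigma=1$.

**Algorithm 1 (ABPG-VMA [1]).** Choose $x^0\in C$, $\lambda>0$, $c_1,\eta\in(0,1)$, $\delta>1$, and $1\le t_{\max}<\infty$. For $k=0,1,\dots$:

1. Compute
$$
y^k=\operatorname*{argmin}_{y\ge0}\Big\{\langle\nabla f(x^k),y-x^k\rangle+g(y)-g(x^k)+\frac1{2\lambda}\|y-x^k\|_{x^k}^2\Big\}.
$$
Let $\Delta_k$ be the minimum value and put $d^k=y^k-x^k$. Stop if $d^k=0$.
2. Call $t$ *accepted* if $x^k+td^k\in C$ and
$$
A_k(t):=\Psi(x^k+td^k)-\Psi(x^k)-c_1t\Delta_k<0.
$$
If $1$ is accepted, try $\min\{\delta^i,t_{\max}\}$ for $i=1,2,\dots$ until a trial is rejected or $t_{\max}$ is reached, and let $t_k$ be the last accepted value. Otherwise, let $t_k$ be the first accepted value among $\eta,\eta^2,\dots$.
3. Set $x^{k+1}=y^k$ if $\Psi(y^k)<\Psi(x^k+t_kd^k)$, and $x^{k+1}=x^k+t_kd^k$ otherwise.

If the algorithm stops, then $x^k$ is stationary. We therefore consider infinite sequences.

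**Assumption 1.**

(i) The set $\mathcal L=\{x\ge0\mid\Psi(x)\le\Psi(x^0)\}$ is compact, and $f$ has a locally Lipschitz gradient on an open set containing $C\cup\mathcal L$.

(ii) The function $g$ is tubular, with representation (2).

**Assumption 2.** There is $\varrho>2-2/t_{\max}$ such that $y^k\ge\varrho x^k$ for all $k$.

For $t_{\max}=1$, Assumption 2 is a uniform version of the requirement $y^k\in C$ made in [1]. It can be guaranteed in advance.

**Remark 5.** Let $G\ge0$ bound every entry of $\nabla f(x)+p$ from above, for $x\in\mathcal L$ and $(p,p_0)\in B$. For $x^k\in\mathcal L\cap C$, the minimizer $y$ of the subproblem over all of $\mathbb R^n$ satisfies
$$
\frac{y}{x^k}=\mathbf 1-\lambda\,\frac{\nabla f(x^k)+p}{\mathbf 1+\sigma x^k},\qquad p\in\partial g(y).\tag{3}
$$
Thus $y\ge(1-\lambda G)x^k$. By induction, Assumption 2 holds whenever
$$
t_{\max}(1+\lambda G)<2.\tag{4}
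$$

## 4 Convergence Analysis

### 4.1 Properties of the Algorithm

Under Assumption 2, we have $y^k\in C$. Hence (3) holds with $y=y^k$ and $p=p^k$, where $(p^k,p^k_0)\in B$ attains the maximum in (2) at $y^k$. Define
$$
u^k=\frac{y^k}{x^k},\qquad c^k=\nabla f(x^k)+\frac\sigma\lambda d^k,\qquad s^k=c^k+p^k,\qquad r_k^2=\sum_j\frac{(d_j^k)^2}{x_j^k}.
$$
With $\tau_k\in\{1,t_k\}$ denoting the step actually taken, we obtain
$$
u^k=\mathbf 1-\lambda s^k,\qquad x^{k+1}=x^k\big((1-\tau_k)\mathbf 1+\tau_ku^k\big),\qquad r_k^2=\lambda^2\sum_jx_j^k(s_j^k)^2.\tag{5}
$$

**Lemma 6.** Under Assumptions 1 and 2, the sequences $x^k$, $u^k$, and $s^k$ are bounded, and $\tau_k\ge t_{\min}$ for some $t_{\min}>0$. Moreover,
$$
\|d^k\|\le Kr_k,\qquad r_k^2\le K\big(\Psi(x^k)-\Psi(x^{k+1})\big),\qquad \Psi(x^{k+1})\le\Psi(y^k).\tag{6}
$$
In particular, $\sum_kr_k^2<\infty$.

*Proof.* From $g(y^k)-g(x^k)\le\langle p^k,d^k\rangle$ and (3), we get $\Delta_k\le-r_k^2/(2\lambda)$. Accepted steps therefore remain in $\mathcal L$. Boundedness follows from (3), and so does the first inequality in (6).

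The gradient of $f$ is $L$-Lipschitz on a neighborhood of $\mathcal L$, for some $L$. Since $d^k$ is bounded and $g$ is convex, for all $t$ below a fixed positive bound we have
$$
A_k(t)\le(1-c_1)t\Delta_k-\frac t{2\lambda}\|d^k\|_{x^k}^2+\frac L2t^2\|d^k\|^2.\tag{7}
$$
Thus all $t\in(0,\hat t\,]$ are accepted, for some $\hat t\in(0,1]$ independent of $k$. Take $t_{\min}=\eta\hat t$. The remaining inequalities follow from $A_k(t_k)<0$ and Step 3. ∎

### 4.2 A Reweighting Theorem

Call $u\in Q\subset\mathbb R^n$ the *strict point* of $Q$ if
$$
\max_{j:\,v_j\ne u_j}|v_j|>\max_{j:\,v_j\ne u_j}|u_j|\qquad\text{for all }v\in Q\setminus\{u\}.\tag{8}
$$
There is at most one such point. It minimizes the largest modulus, then the second largest, and so on. In other words, it is Rice's strict Chebyshev approximation of the origin [20].

**Theorem 7.** Let $Q\subset\mathbb R^n$ be convex, let $\{u^k\}$ be bounded, and let $w^0\in C$ and
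$$
w^{k+1}_j=w^k_j\,(1-\tau_k+\tau_k|u^k_j|),\qquad 0<\underline\tau\le\tau_k\le\bar\tau .
$$
Suppose that the following conditions hold.

(a) There is $\varrho\ge0$ with $\varrho>2-2/\bar\tau$ and $|u_j^k|\ge\varrho$ for all $j,k$.

(b) If $u^k\to u$ along a subsequence, then $u\in Q$ and, for each $v\in Q$,
$$
\sum_jw_j^ku_j^k(v_j-u_j)\ge0
$$
for all large $k$ in that subsequence.

Then $u^k$ converges to the strict point of $Q$.

Step 1 of the proof produces a layered least squares solution in the sense of Vavasis and Ye [21]. Step 2 adapts the monotonicity arguments of Lawson [13] and Yu [22]. The use of finitely many critical values in Step 3 is familiar from stochastic approximation [23].

*Proof.* Put $\psi_\tau(z)=1-\tau+\tau z$. For $z\ge\varrho$ and $\tau\in[\underline\tau,\bar\tau]$, we have
$$
\psi_\tau(z)\ge1-\tau+\frac{\tau z}2\ge\frac{\underline\tau}2\Big(\varrho-2+\frac2{\bar\tau}\Big)>0.\tag{9}
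$$
Hence the update factors are bounded above and away from zero. The derivative of $z^2/\psi_\tau(z)$ is $2z(1-\tau+\tau z/2)/\psi_\tau(z)^2$. So both $\psi_\tau(z)$ and $z^2/\psi_\tau(z)$ are strictly increasing on $[\varrho,\infty)$.

*Step 1: layers.* At each time, rank the indices by decreasing weight, breaking ties by index. Call a subsequence *regular* if, along it,

- $u^k\to u$, $u^{k+1}\to u^+$, and $\tau_k\to\tau$;
- every ratio $w_i^k/w_j^k$ converges in $[0,\infty]$;
- the rankings at times $k$ and $k+1$ do not depend on $k$.

Every subsequence has a regular subsequence. Fix one, and group together the indices whose weight ratios have finite positive limits. This gives *layers* $N_1,N_2,\dots$, in decreasing order of weight. Let $\mu_j>0$ be the limit of $w_j^k$ divided by the total weight of its layer.

By (9), the layers at time $k+1$ are the same, and each occupies the same block of ranks. The limiting weights $\mu_j^+$ at that time are proportional to $\mu_j\psi_\tau(|u_j|)$ within each layer.

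Define the convex set
$$
Q_l=\{v_{N_l}\mid v\in Q,\ v=u\text{ on }N_1\cup\dots\cup N_{l-1}\}.
$$
Apply (b) to such a $v$. The terms in the earlier layers vanish exactly. Dividing by the total weight of $N_l$ and passing to the limit gives
$$
\sum_{j\in N_l}\mu_ju_j(v_j-u_j)\ge0.\tag{10}
$$
Thus $u_{N_l}$ is the unique minimizer of $\sum_{j\in N_l}\mu_jv_j^2$ over $Q_l$. The corresponding statement holds for $u^+$ and $\mu^+$.

If $|u|$ is constant on a layer, then $\mu^+=\mu$ there. Induction over the layers and uniqueness of the minimizers therefore give the following implication:
$$
|u|\text{ is constant on each of }N_1,\dots,N_l\ \Longrightarrow\ u^+=u\text{ on }N_1\cup\dots\cup N_l.\tag{11}
$$

*Step 2: monotonicity within a layer.* Suppose that $u^+=u$ on all layers before $N_l$. Let $E$ denote the $\mu$-average on $N_l$, and put
$$
\psi_j=\psi_\tau(|u_j|),\qquad V=E[u^2],\qquad V^+=\frac{E[\psi\,(u^+)^2]}{E[\psi]}.
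$$
Since $u^+_{N_l}\in Q_l$, inequality (10) and the Cauchy–Schwarz inequality give
$$
V^2\le\big(E[uu^+]\big)^2\le V^+\,E[\psi]\,E[u^2/\psi].
$$
Both $\psi$ and $u^2/\psi$ increase strictly with $|u|$. Chebyshev's sum inequality yields $E[\psi]E[u^2/\psi]\le V$, strictly unless $|u|$ is constant. The case $V=0$ being trivial, we conclude that
$$
V^+\ge V,\quad\text{and }V^+>V\text{ unless }|u|\text{ is constant on }N_l.\tag{12}
$$

*Step 3: induction on the rank.* Let $E_r^k$ denote the $w^k$-weighted average over the indices of rank at least $r$. We claim that there are $\alpha_1,\dots,\alpha_n\ge0$ with
$$
E_r^k\big[(|u^k|-\alpha_r)^2\big]\to0\qquad(r=1,\dots,n).\tag{13}
$$
Assume (13) for all ranks below $r$, and put $V_k=E_r^k[(u^k)^2]$.

Take a regular subsequence, and let $N_l$ be the layer containing rank $r$. Along it, $V_k$ and $V_{k+1}$ converge, and the limiting averages are supported in $N_l$. On every layer whose first rank is some $i<r$, the induction hypothesis gives $|u|=\alpha_i$. By (11), $u^+=u$ on all these layers. There are two cases.

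- If $N_l$ begins at a rank $i<r$, then $V_k$ and $V_{k+1}$ both tend to $\alpha_i^2$.
- If $N_l$ begins at rank $r$, then their limits are the numbers $V$ and $V^+$ of Step 2.

In both cases, the two limits satisfy (12).

Next, the values of $\lim V_k$ along regular subsequences with $|u|$ constant on $N_l$ form a finite set $Z$. This is clear in the first case. In the second case, the entries of $u$ in earlier layers belong to $\{\pm\alpha_1,\dots,\pm\alpha_{r-1}\}$, so there are finitely many possible sets $Q_l$. Write $u_{N_l}=\alpha e$, with $\alpha\ge0$ and $e$ a sign vector. By Step 1, $\alpha$ is the least nonnegative number such that $\alpha e\in Q_l$. It is therefore determined by $Q_l$ and $e$.

Let $[a,b]$, with $a<b$, be disjoint from $Z$. Passing to regular subsequences in (12) shows that
$$
\liminf_k(V_{k+1}-V_k)\ge0,
$$
and that $V_{k+1}>V_k$ whenever $k$ is large and $V_k\in[a,b]$. Consequently, for large $k$, $V_k\ge a$ implies $V_{k+1}\ge a$. No such interval can lie strictly between $\liminf V_k$ and $\limsup V_k$. Since $Z$ is finite, $V_k$ converges, say to $\alpha_r^2$.

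By (12), along every regular subsequence we now have $|u|=\alpha_r$ on $N_l$. This proves (13) for rank $r$.

*Step 4: the limit.* By (13), along every regular subsequence $|u|$ is constant on each layer, with a value in $\{\alpha_1,\dots,\alpha_n\}$. Hence $\{u^k\}$ has finitely many accumulation points. By (11), $u^{k+1}-u^k\to0$. Thus $u^k$ converges to some $u\in Q$.

If $|u_i|>|u_j|$, then $w_i^k/w_j^k\to\infty$. So $|u|$ is nonincreasing from one layer to the next. Given $v\in Q\setminus\{u\}$, let $N_l$ be the first layer on which $v$ differs from $u$, and let $\alpha$ be the value of $|u|$ there. The right-hand side of (8) equals $\alpha$. Step 1 gives $\sum_{j\in N_l}\mu_jv_j^2>\alpha^2$, so $|v_j|>\alpha$ for some $j\in N_l$. This proves (8). ∎

As a by-product, a damped form of Lawson's algorithm needs no Haar condition.

**Corollary 8.** Let $A$ be any real matrix, $b$ a vector, $\epsilon>0$, and $w^0>0$. Let $u^k$ minimize $\sum_jw_j^ku_j^2$ over $Q=\operatorname{range}A-b$, and put $w_j^{k+1}=w_j^k(\epsilon+|u_j^k|)$. Then $u^k$ converges to the strict point of $Q$.

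*Proof.* We may assume that $A$ has full column rank. All weighted least squares solutions lie in the convex hull of the solutions of the nonsingular square subsystems [24]. Hence $u^k$ is bounded. Condition (b) holds with equality by the normal equations. After rescaling the weights, apply Theorem 7 with $\tau_k=1/(1+\epsilon)$ and $\varrho=0$. ∎

### 4.3 Global Subsequential Convergence

**Theorem 9.** Suppose that Assumptions 1 and 2 hold, and that either $f$ is convex on $\mathbb R^n_+$ or $\{x^k\}$ converges. Then $s^k$ converges to a vector $s^*$, and the following statements hold for every accumulation point $\bar x$ of $\{x^k\}$.

1. We have $s^*\in\Lambda(\bar x)$. In particular, $\bar x$ is stationary.
2. If $s_j>0$ for some $s\in\Lambda(\bar x)$, then $s_j^*>0$ and $x_j^k\to0$ geometrically.

*Proof.* Let $\Omega$ be the set of accumulation points. It is compact and connected, because $x^{k+1}-x^k\to0$. We first show that
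$$
\Theta(x)=\big(\nabla f(x),\ g(x)+\langle\nabla f(x),x\rangle\big)
$$
is constant on $\Omega$. Only the convex case needs an argument, and we follow the face-by-face reasoning used for affine scaling [8, 25].

By (5) and $r_k\to0$, each $x\in\Omega$ has a subgradient $p\in\partial g(x)$ such that $s=\nabla f(x)+p$ vanishes on the support of $x$. Let $x,x'\in\Omega$ have the same support, with corresponding vectors $s,s'$. Then $\langle s-s',x-x'\rangle=0$. Hence the subgradient inequalities for $f$ and $g$ between these two points are all equalities.

In particular, $x'$ minimizes $f-\langle\nabla f(x),\cdot\rangle$ on $\mathbb R^n_+$, so $\nabla f(x')\ge\nabla f(x)$. By symmetry, the two gradients agree. Also,
$$
g(x')-g(x)=\langle p,x'-x\rangle=-\langle\nabla f(x),x'-x\rangle.
$$
Thus $\Theta(x)=\Theta(x')$. The continuous map $\Theta$ takes finitely many values on the connected set $\Omega$, so it has a single value $(c,p_0^*)$ there.

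It follows that $c^k\to c$. Since $\langle s^k,y^k\rangle\to0$ by (5), we also have
$$
p_0^k=g(y^k)+\langle c^k,y^k\rangle-\langle s^k,y^k\rangle\to p_0^*.
$$
We apply Theorem 7 with $w^k=x^k$ and
$$
Q=\{\mathbf 1-\lambda(c+q)\mid(q,p_0^*)\in B\}.
$$
Condition (a) is Assumption 2. To verify (b), suppose that $u^k\to u$ along a subsequence. Then $(p^k,p_0^k)\to(p,p_0^*)\in B$ for some $p$, and $u=\mathbf 1-\lambda(c+p)\in Q$. Let $v=\mathbf 1-\lambda(c+q)\in Q$. By tubularity,
$$
\big(p^k+\tfrac12(q-p),\,p_0^k\big)\in B
$$
for large $k$ in the subsequence. Since $(p^k,p_0^k)$ maximizes (2) at $y^k$, we obtain
$$
\sum_jx_j^ku_j^k(v_j-u_j)=-\lambda\langle y^k,q-p\rangle\ge0.
$$
Thus $u^k$ converges to the strict point $u^*=\mathbf 1-\lambda s^*$ of $Q$.

(1) If $s_j^*<0$, then (5) gives $x_j^k\to\infty$, which is impossible. So $s^*\ge0$. Complementarity follows from $r_k\to0$. Closedness of the graph of $\partial g$ gives $s^*\in\nabla f(\bar x)+\partial g(\bar x)$.

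(2) For $s\in\Lambda(\bar x)$, the subgradient $s-c$ has intercept $g(\bar x)-\langle s-c,\bar x\rangle=p_0^*$ in (2). Hence $\mathbf 1-\lambda s\in Q$. For small $\theta>0$, the vector $v=\mathbf 1-\lambda((1-\theta)s^*+\theta s)$ lies in $Q$ and satisfies $0<v_i<1$ wherever $v_i\ne u_i^*$. If $s_j>0=s_j^*$, then $v_j\ne u_j^*=1$, contradicting (8). Thus $s_j^*>0$, and (5) gives geometric decay. ∎

### 4.4 Global Convergence

**Theorem 10 (Convex problems).** Suppose that Assumptions 1 and 2 hold and that $f$ is convex on $\mathbb R^n_+$. Then $x^k$ converges to a minimizer $\bar x$ of (1), and
$$
\Psi(x^k)-\Psi(\bar x)=o(1/k).
$$

*Proof.* Let $\bar x$ be an accumulation point. It is a minimizer by Theorem 9. Consider the Bregman distance
$$
D_k=\sum_j\Big(\bar x_j\log\frac{\bar x_j}{x_j^k}-\bar x_j+x_j^k\Big)+\frac\sigma2\|x^k-\bar x\|^2 .
$$
By (9), the factors $1-\tau_k\lambda s_j^k$ are bounded away from zero. Hence
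$$
-\log(1-\tau_k\lambda s_j^k)\le\tau_k\lambda s_j^k+K(s_j^k)^2.
$$
Together with (5), this gives
$$
D_{k+1}-D_k\le\tau_k\lambda\langle\nabla f(x^k)+p^k,\bar x-x^k\rangle+Kr_k^2+K\sum_j\bar x_j(s_j^k)^2.
$$
For large $k$, convexity and the descent lemma bound the inner product by
$$
\Psi(\bar x)-\Psi(y^k)+\langle\nabla f(x^k)+p^k,d^k\rangle+\tfrac L2\|d^k\|^2 .
$$
Here $\langle\nabla f(x^k)+p^k,d^k\rangle\le0$ by (3). If $x^k\ge\bar x/2$, then $\sum_j\bar x_j(s_j^k)^2\le2r_k^2/\lambda^2$, and therefore
$$
D_{k+1}+t_{\min}\lambda\big(\Psi(y^k)-\Psi(\bar x)\big)\le D_k+Kr_k^2.\tag{14}
$$

For every sufficiently small $\epsilon>0$, the bound $D_k\le\epsilon$ implies $x^k\ge\bar x/2$. There are arbitrarily large $k_0$ with $D_{k_0}+K\sum_{k\ge k_0}r_k^2\le\epsilon$. By induction, (14) holds and $D_k\le\epsilon$ for all $k\ge k_0$. Thus $D_k\to0$, that is, $x^k\to\bar x$.

Summing (14) and using (6) shows that $\Psi(x^k)-\Psi(\bar x)$ is summable. It is also nonincreasing, so it is $o(1/k)$. ∎

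For nonconvex problems, we run the argument of [1] in square-root coordinates. A change of variables is used in a similar way for exact Bregman steps in [12].

**Theorem 11 (Nonconvex problems).** Suppose that Assumptions 1 and 2 hold and that $\Psi$ is locally definable near $\mathcal L$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, the limit of $x^k$ is stationary, and the conclusions of Theorem 9 hold.

*Proof.* Put $F(z)=\Psi(z^2)$, $z^k=\sqrt{y^k}$, and $F_*=\lim_k\Psi(x^k)$. Since $d^k\to0$, the function $F$ equals $F_*$ on the compact set of accumulation points of $z^k$. The vector $2z^k(\nabla f(y^k)+p^k)$ belongs to $\partial F(z^k)$. By (5) and (6), its norm is at most $Kr_k$ for large $k$.

Let $a_k=\Psi(x^k)-F_*>0$. By (6), $a_k\le F(z^{k-1})-F_*$. Lemma 4 and concavity of $\varphi$ give $1\le K\varphi'(a_k)r_{k-1}$ for large $k$. Using (6) and concavity again, we obtain
$$
r_k^2\le Kr_{k-1}\big(\varphi(a_k)-\varphi(a_{k+1})\big).
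$$
Thus $2r_k\le r_{k-1}+K(\varphi(a_k)-\varphi(a_{k+1}))$, and summation gives $\sum_kr_k<\infty$. The sequence has finite length, so Theorem 9 applies. ∎

**Corollary 12 (Poisson reconstruction with TV).** Let $A\ge0$ have unit column sums and no zero row, and let $b\ge0$. Put
$$
f(x)=\sum_i\big((Ax)_i-b_i\log(Ax)_i\big),\qquad g=\alpha\,\mathrm{TV},
$$
where $\alpha>0$ and TV is the isotropic or anisotropic forward-difference total variation on a two-dimensional unit grid. If $t_{\max}(1+\lambda(1+4\alpha))<2$, then Algorithm 1 converges to a minimizer from every $x^0\in C$, with objective gap $o(1/k)$.

*Proof.* The level sets are compact, and on them $(Ax)_i$ stays away from zero whenever $b_i>0$. So Assumption 1 holds. We have $\nabla f\le\mathbf 1$, and each pixel occurs in at most four differences. Take $G=1+4\alpha$ in (4) and apply Theorem 10. ∎

Suppose that $\sigma=0$ and $t_{\max}=1$. For small $\lambda$, (7) shows that the unit step is always accepted. The algorithm in Corollary 12 is then the damped EM-TV method of [5] with constant damping parameter $\lambda$.

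## 5 Counterexamples

In this section, $\sigma\ge0$, $c_1,\eta\in(0,1)$, and $\delta>1$ are arbitrary.

### 5.1 Long Steps

**Theorem 13.** Let $t_{\max}\ge2$ and $0<\lambda<1/(2\delta)$. For every sufficiently small $\epsilon>0$, consider
$$
f(x)=\tfrac12\|x-(\epsilon,\epsilon,0)\|^2,\qquad g(x)=|x_1-x_2|.
$$
There is a nonempty open set of initial points from which all $y^k$ lie in $C$ and $x^k\to0$. The unique minimizer is $(\epsilon,\epsilon,0)$.

*Proof.* Let $t$ be the largest of the trial values $\min\{\delta^i,t_{\max}\}$ that satisfies $t\lambda\le1$. Then $t\ge2$. Put
$$
u_\pm=1+\lambda\epsilon\pm\lambda,\qquad \psi_\pm=1+t\lambda\epsilon\pm t\lambda .
$$
At $\epsilon=0$, we have $\psi_-\psi_+=1-t^2\lambda^2<1$ and
$$
u_-^2\psi_+-u_+^2\psi_-=2\lambda\big(t(1+\lambda^2)-2\big)>0.
$$
Hence, for small $\epsilon>0$,
$$
\psi_->0,\qquad \psi_-\psi_+<1,\qquad R:=\sqrt{\psi_+/\psi_-}>u_+/u_- .
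$$
Moreover, any trial value $t'>t$ satisfies $t'\lambda(1-\epsilon)>1$. Fix such an $\epsilon$.

Let $m_k=x_1^k+x_2^k$, and let $R_k$ be the ratio of the larger of $x_1^k,x_2^k$ to the smaller. Suppose that
$$
|\log(R_k/R)|<\zeta,\qquad x_3^k<\zeta,\qquad m_k<\zeta(x_3^k)^3,\tag{15}
$$
where $\zeta>0$ is small. Insert $p=\nabla g(x^k)$ into (3). The larger of the first two coordinates is multiplied by $u_-+O(m_k)$, and the smaller by $u_++O(m_k)$. Their order is preserved because $Ru_->u_+$. The resulting positive point is therefore $y^k$. Also,
$$
d_3^k=-\frac{\lambda(x_3^k)^2}{1+\sigma x_3^k}.
$$

The third coordinate dominates the line search. Uniformly for $t'\in[1,t]$, as $\zeta\to0$,
$$
\Psi(x^k+t'd^k)-\Psi(x^k)=-t'\lambda(x_3^k)^3(1+o(1)),\qquad 
\Delta_k=-\tfrac\lambda2(x_3^k)^3(1+o(1)).
$$
All trials up to $t$ are thus accepted, and the next one, if there is one, is infeasible. The point $x^k+td^k$ is also better than $y^k$. Hence $\tau_k=t$.

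This step multiplies the larger coordinate by $\psi_-+O(m_k)$ and the smaller by $\psi_++O(m_k)$. Note that $(R\psi_-,\psi_+)=\sqrt{\psi_-\psi_+}\,(1,R)$. Fix $\rho\in(\sqrt{\psi_-\psi_+},1)$. For small $\zeta$, we obtain
$$
m_{k+1}\le\rho m_k,\qquad 
|\log(R_{k+1}/R)|\le|\log(R_k/R)|+Km_k,\qquad 
\rho^{1/3}x_3^k\le x_3^{k+1}<x_3^k .
$$

Choose $x^0$ satisfying (15) and $|\log(R_0/R)|+Km_0/(1-\rho)<\zeta$. These conditions define a nonempty open set, and from it (15) holds for all $k$. Then $m_k\to0$, and the recursion for $x_3^k$ gives $x_3^k\to0$. ∎

The example uses a kink of $g$ inside $C$. It does not apply to the $\ell_1$ penalty in the experiments of [1], which is linear on $C$.

### 5.2 Nontubular Norms

We use three standard facts from semialgebraic geometry [26]. A point in the closure of a semialgebraic set is the endpoint of a continuous semialgebraic curve in that set. A bounded semialgebraic function of $\theta>0$ has a limit at $0$. A positive semialgebraic function of $\theta>0$ is asymptotic at $0$ to a constant times a power of $\theta$.

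**Theorem 14.** Let $h$ be a semialgebraic norm on $\mathbb R^m$, and let $t_{\max}=1$.

1. If the dual unit ball is tubular, then Theorem 10 applies to every regularizer $g(x)=h(Mx-b)$.
2. Otherwise, there is a regularizer $g(x)=h(Mx-b)$ on $\mathbb R^{m+2}$ with the following property. For every sufficiently small $\lambda>0$, there are a strongly convex $f\in\mathcal C^\infty$ and an initial point for which Assumptions 1(i) and 2 hold, but $x^k$ converges to a nonoptimal point.

*Proof.* Part (1) follows from Lemma 2. We prove (2), writing $B$ for the dual ball.

*Step 1: a discontinuous height function.* There are $p,q\in B$ and a continuous semialgebraic curve $p(\theta)\in B$ with $p(0)=p$ and $p(\theta)+\frac12(q-p)\notin B$ for $\theta>0$. A linear change of coordinates can be absorbed into $M$. We may thus assume that $q-p$ is a positive multiple of the last unit vector.

Write points as $(a,\pi)\in\mathbb R^{m-1}\times\mathbb R$, and put
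$$
U(a)=\max\{\pi\mid(a,\pi)\in B\},
$$
with $\max\emptyset=-\infty$. This function is upper semicontinuous. Let $a(\theta)$ be the first component of $p(\theta)$. By convexity of $B$,
$$
\lim_{\theta\downarrow0}U(a(\theta))\le\tfrac12(p_m+q_m)<q_m\le U(a(0)).
$$
Translating $B$ changes $g$ by an affine function, which can be moved into $f$ without changing the iterates. After translating $B$ and rescaling the last coordinate, we may assume that
$$
a(0)=0,\qquad U(0)=1,\qquad U(a(\theta))\to-1\quad(\theta\downarrow0).
$$
From now on, $h$ denotes the support function of this normalized set.

*Step 2: the problem.* Write $x=(x_1,x_2,z,\mathbf 1+e)$ with $e\in\mathbb R^{m-1}$. Put $\beta=1+\sigma$ and $\epsilon=\lambda/4$, and define
$$
g(x)=h(e,x_1-x_2),\qquad 
f(x)=\frac{(x_1-\epsilon)^2+x_2^2+z^2}2+\frac{\beta}{4\lambda}\|e\|^2-\langle\omega(z),\chi(e)\rangle .
$$
Here $\chi$ is smooth and compactly supported, with $\chi(e)=e$ near $0$. Define
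$$
z_0=1,\qquad z_{k+1}=z_k\Big(1-\frac{\lambda z_k}{1+\sigma z_k}\Big).
$$
Then $z_k\sim1/(\lambda k)$ and $z_k-z_{k+1}\sim1/(\lambda k^2)$. The function $\omega$ will equal a constant $\omega_k$ near $z_k$.

We first study unit steps with the subproblem solved over all of $\mathbb R^{m+2}$. Start from $z=z_0$, $e^0=0$, and $x_2^0=x_1^0/8$. As long as $e^k$ is small, the $z$-coordinate is $z_k$, and (3) reads
$$
\frac{x_1^{k+1}}{x_1^k}=1-\lambda\frac{\pi^k-\epsilon+x_1^k}{1+\sigma x_1^k},\qquad
\frac{x_2^{k+1}}{x_2^k}=1-\lambda\frac{-\pi^k+x_2^k}{1+\sigma x_2^k},\tag{16}
$$
$$
\lambda(a^k-\omega_k)=\big(H_k-\tfrac\beta2I\big)e^k-H_ke^{k+1}.\tag{17}
$$
Here $H_k=\operatorname{diag}\big(\sigma+1/(1+e_j^k)\big)$, $\xi_k=x_1^k-x_2^k$, and $(a^k,\pi^k)\in\partial h(e^{k+1},\xi_{k+1})$.

Take $\lambda$ so small that the ratios in (16) lie in $[0.9,1.1]$ whenever $x_1^k,x_2^k\le1$. If $\pi^k$ alternates between $1$ and $-1$, then as $x_1,x_2\to0$ the two-step factors of $x_2$ and $x_1$ tend, respectively, to
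$$
1-\lambda^2<1-\frac{\lambda^2}2+\frac{\lambda^4}{16}<1.
$$
By continuity, there are $\zeta>0$ and $\rho\in(0,1)$ with the following property. If $x_1^0\le\zeta$ and $|\pi^i-(-1)^i|\le\zeta$ for all $i<k$, then $x_2^k\le x_1^k/4$ and
$$
x_1^k\le2x_1^0\rho^k,\qquad \tfrac12x_1^k\le\xi_{k+1}\le2x_1^k.\tag{18}
$$

*Step 3: choice of $\omega$.* For small $\theta>0$, we have $|U(a(\theta))+1|<\zeta/32$. So $a(\theta)$ lies outside the compact semialgebraic set $S=\{U\ge-1+\zeta/32\}$. There is an integer $N$ such that, for small $\theta>0$,
$$
\operatorname{dist}(a(\theta),S)\ge\theta^N,\qquad \|a(\theta)\|\le\theta^{1/N}.
$$
Put $\theta_k=\theta_0\exp(-\sqrt k)$. Let $\omega_k=0$ for even $k$ and $\omega_k=a(\theta_k)$ for odd $k$, and write $U_k=U(\omega_k)$. For small $\theta_0$,
$$
|U_k-(-1)^k|\le\frac\zeta{32},\qquad 
\|a-\omega_k\|<\theta_k^N\ \Longrightarrow\ U(a)\le U_k+\frac\zeta{16}.\tag{19}
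$$
For even $k$, the implication follows from upper semicontinuity at $0$.

Interpolate the values $\omega_k$ by disjoint smooth bumps that are constant near $z_k$ and have widths of order $(k+1)^{-2}$. Since $\omega_k$ decays faster than every power of $k$, the resulting function $\omega$ is $\mathcal C^\infty$. Its $\mathcal C^2$ norm tends to zero with $\theta_0$. Fix $\theta_0$ so small that the Hessian of the last term of $f$ has norm at most $1/2$. Then $f$ is strongly convex.

*Step 4: the oscillation persists.* Put $\gamma=5\lambda/(3\beta)$ and $\nu=\gamma\zeta/2$. For sufficiently small $x_1^0$, we prove by induction on $k$ that
$$
\|e^k\|^2\le\nu x_1^k,\qquad |\pi^i-(-1)^i|\le\zeta\quad(i<k).\tag{20}
$$
This is clear for $k=0$. If it holds at $k$, then (18) applies, $e^k$ is small, and $0.9\beta I\preceq H_k\preceq1.1\beta I$. Since $(\omega_k,U_k)\in B$, we have
$$
\langle a^k-\omega_k,e^{k+1}\rangle\ge(U_k-\pi^k)\xi_{k+1}.
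$$
Substituting (17) gives
$$
0.9\|e^{k+1}\|^2\le0.6\|e^k\|\|e^{k+1}\|+\frac\lambda\beta(\pi^k-U_k)\xi_{k+1},
$$
and hence
$$
\|e^{k+1}\|^2\le\tfrac12\|e^k\|^2+\gamma(\pi^k-U_k)\xi_{k+1}.\tag{21}
$$

Since $B$ is bounded, (21) yields $\|e^{k+1}\|^2\le Kx_1^k$. By (17) and (18),
$$
\|a^k-\omega_k\|\le K(x_1^0)^{1/2}\rho^{k/2},
$$
with $K$ independent of $x_1^0$. If $x_1^0$ is small enough, this bound is below $\theta_k^N$ for every $k$. Then (19) gives $\pi^k\le U(a^k)\le U_k+\zeta/16$.

On the other hand, the left-hand side of (21) is nonnegative, so $U_k-\pi^k\le\nu/\gamma=\zeta/2$. Thus $|\pi^k-(-1)^k|\le\zeta$. Finally, (21) gives
$$
\|e^{k+1}\|^2\le\Big(\frac\nu2+\frac{\gamma\zeta}8\Big)x_1^k=\frac{3\nu}4x_1^k\le\nu x_1^{k+1}.
$$
This completes the induction.

Along this sequence, $x^{k+1}\ge x^k/2$, so the constraint $y\ge0$ is inactive and Assumption 2 holds. For small $\lambda$, we also have $\lambda\nabla^2f(x)\preceq\nabla^2\phi(x^k)$ for all $x$ and $k$. Therefore $A_k(1)\le(1-c_1)\Delta_k<0$, and Algorithm 1 generates exactly this sequence.

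By (18) and (20), the limit is $(0,0,0,\mathbf 1)$, where $\Psi=\epsilon^2/2$. The feasible point $(\epsilon/2,\epsilon/2,0,\mathbf 1)$ has the smaller value $\epsilon^2/4$. ∎

By Example 3, part (2) applies to the nuclear norm of $2\times2$ matrices.

## 6 Conclusion

Under Assumption 1 and the parameter bound (4), ABPG-VMA with the entropy kernel converges to a minimizer of a convex problem, or to a stationary point of a definable one, wherever the limit lies in the orthant. This covers isotropic total variation without clipping the metric. The bound $t_{\max}<2$ cannot be raised, and for semialgebraic norms the tubularity of the dual ball is exactly the required condition.

The $o(1/k)$ estimate is asymptotic and comes with no explicit constant. The function $f$ in Theorem 14 is smooth but not analytic, so convergence for the nuclear norm with an analytic data term and small steps remains open.
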